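\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\KK}{\boldsymbol{K}}
\newcommand{\QQ}{\boldsymbol{Q}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\PP}{\boldsymbol{\Pi}}
\newcommand{\PPhi}{\boldsymbol{\Phi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
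\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\err}{\mathrm{err}}

\title{Solving Directed Laplacian Systems Deterministically\\ in Nearly-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that solves a linear system in the Laplacian of a strongly connected Eulerian graph with $m$ arcs and weight ratio $W$ to relative error $\epsilon$, using $m\log^{O(1)}(mW)\log(2/\epsilon)$ arithmetic operations. For polynomially bounded weights, this replaces the $m^{o(1)}$ overhead in the solver of Kyng, Meierhans and Probst Gutenberg by a polylogarithmic one. For an arbitrary directed Laplacian on $n$ vertices, given a bound $\kappa$ on its condition number, we obtain a deterministic solver that uses $(m+n)\log^{O(1)}(n\kappa/\epsilon)$ operations.

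The algorithm computes no sparsifier and no expander decomposition. It rests on two ideas. The first is \emph{lazy rounding}, a data structure for approximate matrix-vector products that checks expansion only along the vector it is given and answers exactly wherever the check fails. An entropy argument bounds the total cost of the failures. The second is an iteration that runs at many rates simultaneously, in which one energy inequality pays for the errors made at all rates, so that no factor is lost from one level to the next.
\end{abstract}

\section{Introduction}

Linear systems in directed Laplacians encode the basic quantities of a Markov chain, among them its stationary distribution, its hitting times and its PageRank vectors. Cohen, Kelner, Peebles, Peng, Sidford and Vladu \cite{CKP16} reduced such systems to the Eulerian case, in which every vertex has the same weighted in-degree and out-degree. Randomized algorithms then solved the Eulerian case in almost-linear time $m^{1+o(1)}$ \cite{CKP17}, and soon afterwards in nearly-linear time $m\log^{O(1)}m$ \cite{CKK18}.

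Without randomness, the best bound we know of is the $m^{1+o(1)}\log(1/\epsilon)$ of Kyng, Meierhans and Probst Gutenberg \cite{KMP22}. Their overhead has two causes. They rely on deterministic expander decompositions \cite{CGL20}, whose nearly-linear time construction with polylogarithmic quality is not available. They also use a recursion that branches whenever a crude sparsifier is introduced, and the branching factors multiply.

We avoid both. A sparsifier is accurate for every vector, whereas a solver only needs accuracy for the vectors that occur in its own run. We maintain a sparse graph that is never certified to be a sparsifier, and we repair it when one of these vectors exposes a bad cut. There can be very many repairs, each prompted by the previous one, so we cannot restart after a repair. We therefore design an iteration whose analysis tolerates repairs at every step.

\subsection{Prior Work}

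\paragraph{Undirected Laplacian Solvers.}
Spielman and Teng \cite{ST04} gave the first nearly-linear time solver, which is randomized. Chuzhoy, Gao, Li, Nanongkai, Peng and Saranurak \cite{CGL20} derandomized it in time $m^{1+o(1)}\log(1/\epsilon)$. We need a deterministic undirected solver with polylogarithmic overhead as a subroutine, and we prove the required statement here. Our iteration is related to the randomized cycle updates of Kelner, Orecchia, Sidford and Zhu \cite{KOSZ13} and to the cut updates of Henzinger, Jin, Peng and Williamson \cite{HJPW23}.

\paragraph{Directed Laplacian Solvers.}
The solvers of \cite{CKP17,CKK18,PS22} alternate squaring or elimination with Eulerian sparsification. Jambulapati, Sachdeva, Sidford, Tian and Zhao \cite{JSS25} reduced the randomized running time to $m\log^3n+n\log^6n$, up to $\log\log$ factors, and Peng, Sachdeva, Zhang and Zhao \cite{PSZZ26} recently improved the underlying sparsifiers. The closest work to ours is \cite{KMP22}, which derandomizes the frameworks of \cite{CKP17} and \cite{PS22} by partial symmetrization.

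\paragraph{Deterministic Sparsification.}
Accurate sparsifiers can be computed deterministically in polynomial time, for undirected graphs \cite{BSS12} and for Eulerian graphs \cite{LWZ25}. For undirected graphs with polynomially bounded weights and constant accuracy, Li and Vaughn \cite{LV26} achieve time $m^{1+o(1)}+n^2\log^{O(1)}n$. None of these constructions is fast enough for a nearly-linear time solver.

\paragraph{Borrowed Tools.}
The entropy potential that we use comes from the cut-matching game of Khandekar, Khot, Orecchia and Vishnoi \cite{KKOV07}. Using expansion to locate the arcs across which a vector varies strongly is an idea from the heavy-hitter data structure of \cite{BLN20}. We handle insertions by the logarithmic method \cite{BS80}, which was applied to expander decompositions in \cite{BBG22}. Splitting the change of an iterate over dyadic time windows is familiar from robust interior point methods \cite{LV21}. Our vertex hierarchy is a hierarchical low-diameter decomposition in the style of \cite{Bar96}, and one term of our iteration is the optimistic gradient correction of \cite{Pop80,RS13}.

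\subsection{Our Contributions}

Write $\UU=(\LL+\LL^T)/2$ for the symmetrization of an Eulerian Laplacian $\LL$. As in \cite{KMP22}, running times count arithmetic operations and comparisons on real numbers. We do not analyse bit complexity.

\begin{theorem}[Eulerian Solver]\label{thm:main}
There is a deterministic algorithm with the following guarantee. It is given the Laplacian $\LL$ of a strongly connected Eulerian graph with $m$ arcs whose largest and smallest weights have ratio $W$, a vector $b\in\im(\LL)$, and $\epsilon\in(0,1)$. In time
\[
 m\log^{O(1)}(mW)\,\log(2/\epsilon)
\]
it returns a vector $x$ such that
\[
 \norm{x-\LL^+b}_{\UU}\le\epsilon\norm{\LL^+b}_{\UU}
 \qquad\text{and}\qquad
 \norm{\LL x-b}_{\UU^+}\le\epsilon\norm{b}_{\UU^+}.
\]
\end{theorem}

The first guarantee is that of the main theorem of \cite{KMP22}, which assumes polynomially bounded weights and takes time $m^{1+o(1)}\log(1/\epsilon)$. The scaling technique of \cite{CKP16,AJSS19} extends the result to all directed Laplacians. We give the details in Appendix~\ref{app:directed}.

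\begin{theorem}[Directed Solver]\label{thm:directed}
There is a deterministic algorithm that is given the Laplacian $\LL$ of a directed graph with $n$ vertices and $m\ge1$ arcs, a number $\kappa\ge\norm{\LL}_2\norm{\LL^+}_2$, a vector $b\in\im(\LL)$, and $\epsilon\in(0,1)$. In time $(m+n)\log^{O(1)}(n\kappa/\epsilon)$ it returns $x$ with $\norm{x-\LL^+b}_2\le\epsilon\norm{\LL^+b}_2$.
\end{theorem}

\paragraph{Open Questions.}
Our exponent of the logarithm is a large absolute constant, and we do not compete with the exponents of the randomized solvers. The algorithm is sequential, and its output is not a linear function of $b$. It would be interesting to obtain a linear operator, small parallel depth, or a bound independent of $W$. Our method does not give a deterministic nearly-linear time sparsifier.

\section{Overview}

This section is informal. Its statements suppress logarithmic factors and are not used in the proofs.

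\subsection{One Iteration at Many Rates}

Consider the dynamics $\boldsymbol{N}\dot x=b-\LL x$, where $\boldsymbol N$ is a symmetric matrix with $\boldsymbol{N}\lesssim\UU$. Because $x^T\LL x=x^T\UU x$, the error loses energy, and the time average of $x$ quickly becomes a good solution. This holds however asymmetric $\LL$ is.

Take $\boldsymbol N$ to be a low-stretch tree. Applying $\boldsymbol N^{-1}$ then amounts to raising the potential of each set $C$ in a hierarchy in proportion to the residual in $C$. A set of volume $d$ needs about $d$ updates, so only about $m$ updates are needed in total. We spread them over about $m$ steps. During a window of $2^i$ steps, the change in $x$ is constant on each of about $2^i$ cells of volume $m/2^i$.

The difficulty is to track the residual. Multiplying such a change by $\LL$ costs $m$, and we can afford only $2^i$.

\subsection{Lazy Rounding}

The vector $\LL g$ is the divergence of the flow that sends $w_e\,g(\text{tail of }e)$ along each arc $e$. If the cells formed an expander, we could replace $g(\text{tail of }e)$ by the median of $g$, with an error controlled by Cheeger's inequality.

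We do not know whether the cells form an expander, so we keep a sparse \emph{witness graph} $H$ on them and examine the level sets of $g$ in $H$. Up to the first level set $S$ that is sparse in $H$, the proof of Cheeger's inequality works, and we round to the median. Inside $S$, we scan all arcs and answer exactly. The scan finds either a large matching leaving $S$, which we add to $H$, or a sparse cut of the true graph, along which we split. Each outcome can occur for only a nearly-linear total volume.

Thus a query never fails and is never repeated. Its squared error is at most $m/2^i$ times the energy of $g$ on the witnesses that existed \emph{before} the query.

\subsection{Paying for the Errors}

To keep this energy small, we include the witnesses in $\boldsymbol N$. We maintain flows on the tree and the witnesses, and at the end of each window we make them electrical by solving an undirected system of size about $2^i$. A new witness changes the potentials abruptly, but the energy of the flows only decreases when it is introduced.

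We run one such flow for each time scale and restart it periodically. Let $\cD$ be the total energy discarded by re-optimizations and restarts. The central estimate, Lemma~\ref{lem:rounderr}, bounds the rounding errors of \emph{all} scales by $\cD$. In turn, $\cD$ is bounded by the work done by the right-hand side $b$. Since the errors of different scales are added and never compounded, a step size that is smaller by a polylogarithmic factor absorbs them.

\subsection{Closing the Recursion}

This reduces an Eulerian system to undirected systems of nearly-linear total size. When $\LL$ is itself symmetric, we use the same iteration but occasionally update its right-hand side, which acts as momentum. Then $m/\beta$ steps suffice, at the price of a factor $\beta$ in the work outside the recursive calls. For a large polylogarithmic $\beta$, the recursive calls have total size at most $m/2$. This gives the undirected solver, and with it the Eulerian one.

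\section{Preliminaries}

\subsection{Graphs and Laplacians}

Graphs have $n\ge2$ vertices, positive weights $w_e$ and no loops, and they may have parallel arcs. An arc $e$ goes from its tail $e^-$ to its head $e^+$. For $C\subseteq V$, let $\one_C$ be its indicator vector and $\partial C$ the set of arcs with exactly one end in $C$. Let $\vol(C)$ be the \emph{number} of arc ends in $C$.

For $x\in\R^V$ and $c\in\R^E$, define $\nabla x,x^-\in\R^E$, $\dv(c)\in\R^V$ and $\norm{c}_w$ by
\[
 \nabla_ex=x(e^-)-x(e^+),\qquad x^-(e)=x(e^-),\qquad
 \dv(c)=\sum_ew_ec(e)(\one_{e^-}-\one_{e^+}),\qquad \norm{c}_w^2=\sum_ew_ec(e)^2 .
\]
The directed Laplacian is the matrix $\LL$ with $\LL x=\dv(x^-)$. This is the usual matrix of out-degrees minus the transposed adjacency matrix.

Outside Appendix~\ref{app:directed}, graphs are strongly connected and Eulerian. Such a graph is a positive combination of simple directed cycles, and it satisfies
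\begin{equation}\label{eq:euler}
 (\LL x)(v)=-\sum_{e:\,e^+=v}w_e\nabla_ex,\qquad
 x^T\LL x=\norm{x}_{\UU}^2=\tfrac12\norm{\nabla x}_w^2 .
\end{equation}
We regard an undirected edge as two opposite arcs of equal weight. For undirected graphs, $\LL=\UU$.

\subsection{Norms}

For $r\perp\one$, put $\norm{r}_*=\norm{r}_{\UU^+}=\max\{\ip{r}{z}:\norm{z}_{\UU}\le1\}$. By Cauchy--Schwarz, $\norm{\dv(c)}_*\le\sqrt2\norm{c}_w$. Norms without a subscript are Euclidean.

\begin{fact}\label{fact:norms}
For every $x$ we have $\norm{x}_{\UU}\le\norm{\LL x}_*\le2n\norm{x}_{\UU}$. The first inequality is an equality if $\LL$ is symmetric.
\end{fact}
\begin{proof}
The first inequality follows from $\norm{x}_{\UU}^2=\ip{\LL x}{x}$, and the case $\LL=\UU$ is immediate. For a unit-weight cycle of length $k\le n$ through a vertex $v$, we have
\[
 \ip{\LL x}{z}=-\sum_e\big(z(e^+)-z(v)\big)\nabla_ex\le\norm{\nabla z}_1\norm{\nabla x}_1\le k\norm{\nabla z}\norm{\nabla x}.
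\]
Sum over a cycle decomposition and apply Cauchy--Schwarz.
\end{proof}

\subsection{Logarithmic Factors}

Let $\Lambda$ be any number that is at least $\log_2(4mW)$ and at least a sufficiently large absolute constant $\Lambda_0$. The notation $\Ot(\cdot)$ hides a fixed power of $\Lambda$. The exponent never depends on the parameters $\beta,\ell,\tau,\eta$ introduced below. Square roots appear only to normalize coordinates, and the algorithm can store rescaled coordinates instead of computing them.

\subsection{Region Growing}

We use the region growing lemma in the case where each edge has weight times length equal to one.

\begin{fact}[\cite{LR99,GVY96}]\label{fact:region}
Consider a connected undirected multigraph with $m'\ge1$ edges, in which edge $e$ has weight $w_e$ and length $1/w_e$, and let $R>0$. In deterministic time $O(m'\log(2m'))$ one can partition the vertices into parts, each with a rooted spanning tree of radius at most $R$, so that the edges between different parts have total weight $O(m'\log(2m')/R)$.
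\end{fact}

\section{A Hierarchy of Cuts}

We first construct the tree on which the iteration runs. We identify each node of the tree with the set of leaves below it.

\begin{lemma}[Hierarchy]\label{lem:tree}
In deterministic time $\Ot(m)$ we can split the arcs into $M=O(m\Lambda^2)$ parallel copies without changing $\LL$, and compute an ordered binary tree $\cT$ of depth $D=\Ot(1)$ with leaf set $V$, together with a number $\rho_C>0$ for each non-root node $C$. Let $\PPhi$ be the matrix with a row $\sqrt{\rho_C}\,\one_C^T$ for each non-root node. After the splitting, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $w_e\rho_C\le1$ for every $e\in\partial C$.
\item For every $z\in\R^V$ there is $\zeta$ such that $\PPhi^T\zeta-z$ is constant and $\norm{\zeta}^2\le\Ot(1)\norm{z}_{\UU}^2$.
\item All the numbers $w_e$ and $1/\rho_C$ lie within a factor $2nW$ of each other.
\end{enumerate}
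\end{lemma}

\begin{proof}
Ignore directions and give $e$ length $1/w_e$. Let $R_j=2^{-j}n/w_{\min}$. The only cluster of level $0$ is $V$, with any spanning tree. Obtain the clusters of level $j+1$ by applying Fact~\ref{fact:region} with radius $R_{j+1}$ inside each non-singleton cluster of level $j$. Each cluster $K$ of level $j$ then has a spanning tree $T_K$ of radius at most $R_j$. All clusters are singletons once $R_j<1/w_{\max}$, so there are $O(\Lambda)$ levels.

Build $\cT$ from the bottom up. The \emph{representative} of a node is its leftmost leaf. For a cluster $K$ of level $j$, sort its subclusters by the positions of their representatives in a depth-first preorder of $T_K$. Join them in this order by a balanced binary tree with root $K$, and give each non-root node of this small tree the value $\rho=R_j$. If $K$ has only one subcluster, identify the two. The depth of $\cT$ is $O(\Lambda^2)$.

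If the ends of $e$ are first separated inside a cluster of level $j$, replace $e$ by $\lceil w_eR_j\rceil$ copies of equal weight. The arc crosses only nodes with $\rho_C\le R_j$, which gives (a). By Fact~\ref{fact:region}, each level creates $O(m\Lambda)$ additional arcs. All weights and all $1/\rho_C$ lie in $[w_{\min}/(2n),w_{\max}]$, which gives (c).

For (b), let $\sqrt{\rho_C}\,\zeta(C)$ be the value of $z$ at the representative of $C$ minus its value at the representative of the parent of $C$. The sum $\PPhi^T\zeta$ telescopes to $z$ minus a constant. Only right children have $\zeta(C)\ne0$.

Fix $K$ and one depth of its small tree. Each right child $C$ at this depth defines a path in $T_K$ between two representatives. This path has length at most $2\rho_C$, so $\zeta(C)^2\le2\sum_ew_e(\nabla_ez)^2$, where the sum is over the path. The pairs of representatives span disjoint ranges of the preorder. Every edge of $T_K$ separates an interval of the preorder from its complement, and therefore lies on at most two of the paths. Summing over the disjoint clusters of one level, and then over all levels and depths, proves (b).
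\end{proof}

From now on $E$ is the set of $M$ arcs after the splitting. We order $V$ from left to right, so that every node of $\cT$ is an interval.

\section{Lazy Rounding}

In this section, $V$ is partitioned into at most $\nu$ intervals called \emph{cells}, where $\log\nu=\Ot(1)$. A \emph{query} is a vector $g\in\R^V$ that is constant on each cell, given by its values on the cells. The \emph{answer} is an implicitly stored vector $a\in\R^E$ that approximates $g^-$, so that $\dv(a)$ approximates $\LL g$.

The data structure creates \emph{witnesses}. A witness $h$ consists of an arc $e_h$ and a strength $\alpha_h\in[1,M/\nu]$. It is \emph{live} from its creation until its deletion. Initially there are no witnesses, and the set of live witnesses changes only during queries. We state the main lemma of this section.

\begin{lemma}[Lazy Rounding]\label{lem:lazy}
For every integer $\beta\ge1$ there is a deterministic data structure with the following properties, for any sequence of queries.
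\begin{enumerate}
\item The answer $a$ to a query $g$ satisfies
\[
 \norm{a-g^-}_w^2\le\Ot(1)\sum_h\alpha_hw_{e_h}(\nabla_{e_h}g)^2,
\]
where $h$ ranges over the witnesses that are live just before the query.
\item At most $\Ot(\nu)$ witnesses are live at any time, and $\Ot(M/\beta)$ are created in total.
\item Consider all witnesses ever created. Those on any one arc have total strength $\Ot(M/\nu)$. If an interval $C$ meets at most $j$ cells, those whose arc has an end in $C$ have total strength $\Ot(\vol(C)+jM/\nu)$.
\item Initialization and $N$ queries take total time $\Ot(M+N\beta\nu)$. For any interval $C$, the number $\one_C^T\dv(a)$ can be read in time $\Ot(1)$, where $a$ is either the latest answer or the sum of all answers so far.
\end{enumerate}
\end{lemma}

Throughout the section, let $\lambda=\lceil\log_2(4\nu M)\rceil$ and $\Delta=C_1\lambda^2$, where $C_1$ is a large absolute integer constant, and let $\phi=1/\Delta$.

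\subsection{Blocks}

A \emph{block of width $d$} is built from at most $d\nu$ arcs whose weights agree up to a factor of two. Sort its arcs by tail. Within each cell, cut this list into consecutive runs of $d$ arcs, the last of which may be shorter. These runs are the \emph{tail pieces}. Define \emph{head pieces} in the same way. There are $p\le4\nu$ pieces. We view each arc as an edge between its tail piece and its head piece, so every piece has degree at most $d$. A query $g$ has a well-defined value $g(u)$ on each piece $u$.

The block maintains a partition of the pieces into \emph{parts} and a multigraph $H$ on the pieces. Initially there is one part and $H$ is empty. The edges of $H$ are the live witnesses of the block, and they have strength $d$. Over time the block \emph{ejects} arcs, and the other arcs are called \emph{present}. Ejecting an arc does not by itself delete a witness on that arc. No present arc and no edge of $H$ ever joins two different parts.

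A subset $S$ of a part $X$ is \emph{sparse} if at most $\phi|S|$ edges of $H$ join it to $X\setminus S$. In particular, the empty set is sparse. Given a query $g$, the block does the following for each part $X$.

\begin{enumerate}
\item Let $\mu$ be a median of $g$ over the pieces of $X$. Let $s_+\ge0$ be the least number for which $S_+=\{u\in X:g(u)>\mu+s_+\}$ is sparse. Let $s_-\ge0$ be the least number for which $S_-=\{u\in X:g(u)<\mu-s_-\}$ is sparse.
\item For a present arc $e$ in $X$, answer $a(e)=g(e^-)$ if its tail piece is in $S_+\cup S_-$, and answer $a(e)=\mu$ otherwise.
\item Let $S$ be the larger of $S_+$ and $S_-$, so that $|S|\le|X|/2$. If $S\ne\emptyset$, greedily find a maximal matching $\cM$ among the present arcs between $S$ and $X\setminus S$. Then perform one of two updates.
\begin{itemize}
\item \emph{Reinforce}, if $|\cM|\ge4\phi|S|$. Add $\cM$ to $H$. If a piece has now received $\Delta$ edges of $H$ during its lifetime, eject all its present arcs.
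\item \emph{Split}, otherwise. Eject the present arcs between $S$ and $X\setminus S$, delete the edges of $H$ between these sets, and make them separate parts.
\end{itemize}
\end{enumerate}

No piece ever receives more than $\Delta$ edges of $H$. We first bound the error of an answer.

\begin{lemma}\label{lem:cheeger}
With $H$ taken just before the query, the answer of a block satisfies
\[
 \sum_{e\text{ present}}(a(e)-g(e^-))^2\le2\Delta^3d\sum_{uv\in H}(g(u)-g(v))^2 .
\]
\end{lemma}
\begin{proof}
Fix a part. On its pieces, let $g_+=\min\{(g-\mu)_+,s_+\}$ and $g_-=\min\{(\mu-g)_+,s_-\}$. For $0\le s<s_+$, the set $\{g_+>s\}$ is not sparse. Integrating this statement against $2s\,ds$ gives
\[
 \phi\sum_ug_+(u)^2\le\sum_{uv\in H}\big|g_+(u)^2-g_+(v)^2\big|
 \le\Big(\sum_{uv\in H}(g_+(u)-g_+(v))^2\Big)^{1/2}\Big(2\Delta\sum_ug_+(u)^2\Big)^{1/2}.
\]
Hence $\sum_ug_+(u)^2\le2\Delta^3\sum_{uv\in H}(g_+(u)-g_+(v))^2$, and the same holds for $g_-$. On each edge, the squared differences of $g_+$ and $g_-$ add up to at most that of $g$.

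A tail piece $u\notin S_+\cup S_-$ has at most $d$ arcs, each with squared error $g_+(u)^2+g_-(u)^2$. All other arcs have no error. Summing over the parts proves the lemma.
\end{proof}

Next we bound the total amount of updating, using the potential of \cite{KKOV07}.

\begin{lemma}\label{lem:entropy}
During its lifetime a block creates $O(\nu\lambda)$ witnesses and ejects at most $d\nu/(2\lambda)$ arcs. The sets $S$ in its updates have total size $\Ot(\nu)$.
\end{lemma}
\begin{proof}
A piece is on the side $S$ of a split at most $\log_2p\le\lambda$ times. Thus the split sets have total size at most $p\lambda$, and at most $\phi p\lambda$ edges are ever deleted from $H$.

Define a $p\times p$ matrix $\QQ$ as follows. Start from the identity and go through the current edges $uv$ of $H$ in order of insertion, each time replacing rows $u$ and $v$ by their average. The matrix $\QQ$ is doubly stochastic. Let $\Psi\in[0,p\ln p]$ be the sum of the entropies of its rows.

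Consider a reinforcement with set $S$, and let $\bar S$ be the set of all other pieces. At most $\phi|S|$ edges of $H$ leave $S$, and each of them moves at most half a unit of mass in each direction. Therefore
\[
 \sum_{u\in S}\QQ(u,\bar S)\le\phi|S|/2
 \qquad\text{and}\qquad
 \sum_{v\in\bar S}\QQ(v,S)\le\phi|S|/2 .
\]
For $uv\in\cM$ with $u\in S$, rows $u$ and $v$ have total variation distance at least $1-\QQ(u,\bar S)-\QQ(v,S)$. Averaging two distributions increases the sum of their entropies by the sum of their relative entropies to the average. By Pinsker's inequality, this is at least the square of their total variation distance. Using $(1-y)_+^2\ge1-2y$, we see that $\Psi$ increases by at least $|\cM|-2\phi|S|\ge|\cM|/2$.

Deleting one edge changes $\QQ$ by at most $2$ in the entrywise $\ell_1$ norm, since later averaging steps do not increase this norm. An entry that changes by $\delta$ changes $\Psi$ by at most $\delta\ln(e/\delta)$. By concavity, the deletion changes $\Psi$ by $O(\lambda)$. All deletions together therefore cost $O(\phi p\lambda^2)=O(p)$.

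It follows that $\sum|\cM|=O(p\lambda)$ over all reinforcements, with a constant independent of $C_1$. The reinforced sets have total size $O(p\lambda/\phi)$.

In a split, the ends of $\cM$ cover all present crossing arcs, so at most $8\phi|S|d$ arcs are ejected. At most $O(p\lambda/\Delta)$ pieces ever receive $\Delta$ edges. The total number of ejected arcs is thus $O(d\nu\lambda/\Delta)$, which is at most $d\nu/(2\lambda)$ when $C_1$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lazy}}

\begin{proof}
Group the arcs into $\Ot(1)$ classes whose weights agree up to a factor of two, and treat each class separately. A class is stored in layers $0,1,2,\dots$. All arcs are initially inserted into layer $0$. After a query has been answered, the arcs ejected from a layer are inserted into the next layer.

Each layer is a binary counter. It has a buffer and at most one block of each rank $k\ge0$, where rank $k$ means width $\beta2^k$. Arcs are inserted into the buffer one at a time. When the buffer holds $\beta\nu$ arcs, let $k$ be the least vacant rank. Build a new block of rank $k$ from the buffer and the present arcs of all blocks of lower rank. The old blocks and their witnesses are deleted. Queries on buffered arcs are answered exactly.

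A layer that receives $M'$ arcs builds at most $M'/(\beta\nu2^k)$ blocks of rank $k$. So it uses at most $\lambda$ ranks, and all widths are at most $M/\nu$. By Lemma~\ref{lem:entropy}, it ejects at most $M'/2$ arcs. There are therefore at most $\lambda$ nonempty layers. Over all classes, we conclude the following.
\begin{itemize}
\item At any time there are $\Ot(1)$ blocks and buffers.
\item In total, $\Ot(M/(\beta\nu))$ blocks are built, and their widths sum to $\Ot(M/\nu)$.
\item Each arc belongs to at most $\lambda^2$ blocks over time, since its rank increases strictly within a layer.
\end{itemize}

Property 1 now follows from Lemma~\ref{lem:cheeger}, and Property 2 follows from Lemma~\ref{lem:entropy}.

For Property 3, a block of width $d$ puts total strength at most $\Delta d$ on any one arc. Suppose that the arcs of the block have $k$ ends in the interval $C$. Since pieces are consecutive runs, these ends belong to at most $k/d+4j$ pieces. The witnesses at these pieces have total strength at most $\Delta(k+4jd)$. Summing over all blocks gives both claims.

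For Property 4, a block finds all medians and all sets $S_\pm$ by sorting and sweeping, in time $\Ot(\nu)$ per query. Scanning the arcs at $S_\pm$, finding $\cM$ and performing the ejections take total time $\Ot(d\nu)$ over the life of the block, by Lemma~\ref{lem:entropy}. The same bound covers building and dismantling the block. The buffers cost $\Ot(\beta\nu)$ per query.

It remains to support reading. We have
\[
 \one_C^T\dv(a)=\sum_{e^-\in C}w_ea(e)-\sum_{e^+\in C}w_ea(e).
\]
Apart from the individually scanned arcs, an answer is constant on the present arcs of each tail piece and of each head piece, because a present arc lies within one part. Each block keeps two segment trees over its arcs, one sorted by tail and one by head. They support adding a number to all present arcs in a range, removing an arc, and computing a weighted range sum, each in logarithmic time. An answer is added using $p$ range updates and one update per scanned arc in each tree.

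When an arc leaves a block, its accumulated contribution is moved to its two ends in one global prefix-sum tree over $V$. Answers on buffered arcs go to this tree directly. We can then read the sum of all answers in time $\Ot(1)$. A second copy of these trees, kept one query behind, gives the latest answer by subtraction.
\end{proof}

\section{The Multi-Rate Iteration}

The iteration has three parameters: an integer $\beta\ge1$, and powers of two $\ell\ge2$ and $\tau=2^q\ge2\ell$ with $q\le\Lambda^2$. It runs for steps $t=0,\dots,\tau-1$ and implicitly produces vectors $x_t\in\R^V$. The steps are grouped into \emph{phases} of length $2\ell$. Before each phase, the caller supplies a vector orthogonal to $\one$, which serves as the right-hand side $b_t$ for every step of that phase. After the phase, the caller receives the average of $x_t$ over it.

We say that $\psi$ solves an undirected system $\LL'\psi=b'$ \emph{to accuracy $\xi$} if $\norm{\psi-\LL'^+b'}_{\LL'}\le\xi\norm{\LL'^+b'}_{\LL'}$. The main lemma of this section is the following.

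\begin{lemma}[Multi-Rate Iteration]\label{lem:iter}
There is a number $P=\Lambda^{O(1)}$ with $P\ge1$, depending only on $\Lambda$, for which the following holds. Suppose that $\LL$ is symmetric or that $\ell\ge M$. Then
\[
 \Big\|\sum_{t<\tau}(b_t-\LL x_t)\Big\|_*^2\le\Big(PM+\frac\tau4\Big)\cS,
 \qquad\text{where}\quad
 \cS=\sum_{t<\tau}\Big(\ip{b_t}{x_t}-\tfrac12\norm{x_t}_{\UU}^2\Big).
\]
The iteration is deterministic. It takes time $\Ot(M+\beta\tau+M\tau/\ell)$, apart from calls to an undirected solver with accuracy $\xi=1/(2\tau^3)$. The graphs in these calls are connected, have weight ratio at most $2nMW$, and have $\Ot(\tau+M/\beta)$ edges in total.
\end{lemma}

\subsection{Periods and Scales}

The \emph{period} $\theta_C$ of a node $C$ is the largest power of two with $\theta_C\vol(C)\le2M$ and $\theta_C\le\ell$. A \emph{scale} is an integer $i\ge0$ with $2^i<\ell$. For a scale $i$, let
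\[
 \cT_i=\{C:\theta_C\le2^i\}=\{C:\vol(C)>M/2^i\}.
\]
This is a subtree containing the root. It has at most $\nu_i=2^{i+1}(D+1)$ nodes. For a vector $y$ indexed by the non-root nodes, let $y^{\le i}$ agree with $y$ on $\cT_i$ and be zero elsewhere.

Let $\pi_i(v)$ be the lowest node of $\cT_i$ that contains $v$. The nonempty fibres of $\pi_i$ are intervals, and we call them the cells of scale $i$. For each scale we run one copy of Lemma~\ref{lem:lazy} with these cells and with $\nu=\nu_i$. A witness $h$ of scale $i$ gets the \emph{conductance}
\[
 \gamma_h=\frac{2^i\alpha_h}{M}\,w_{e_h}\in[w_{e_h}/M,\ w_{e_h}].
\]
The next lemma says that the witnesses overload neither the graph nor the lower part of the tree.

\begin{lemma}\label{lem:load}
Fix a scale $i$, and let $h$ range over all witnesses of scale $i$ that are ever created.
\begin{enumerate}[label=(\alph*)]
\item For every $z$, we have $\sum_h\gamma_h(\nabla_{e_h}z)^2\le\Ot(1)\norm{z}_{\UU}^2$.
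\item If $y$ is supported on nodes with $\theta_C\ge2^i$, then $\sum_h\gamma_h(\nabla_{e_h}\PPhi^Ty)^2\le\Ot(1)\norm{y}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Property 3 of Lemma~\ref{lem:lazy}, the witnesses on an arc $e$ have total conductance $\Ot(w_e)$. This gives (a).

For (b), let $\theta_C\ge2^i$, so that $\vol(C)\le2M/2^i$. Every node of $\cT_i$ inside $C$ has more than half the volume of $C$, so these nodes form a chain. Hence $C$ meets at most $D+1$ cells. Property 3 and Lemma~\ref{lem:tree}(a) give
\[
 \rho_C\sum_{h:\,e_h\in\partial C}\gamma_h\le\frac{2^i}{M}\sum_{h:\,e_h\in\partial C}\alpha_h=\Ot(1).
\]
An arc crosses at most $2D$ nodes, so $(\nabla_e\PPhi^Ty)^2\le2D\sum_{C:\,e\in\partial C}\rho_Cy(C)^2$. Multiply by $\gamma_h$ and sum over $h$.
\end{proof}

\subsection{The Algorithm}

A \emph{state} is a vector $F=(y,f)$, where $y$ has one coordinate for each non-root node and $f$ has one coordinate for each witness. States are stored sparsely, and the coordinate of a witness is zero until it is first used. A witness $h$ of scale $i$ is \emph{tight} for $F$ if
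\begin{equation}\label{eq:tight}
 f(h)=\sqrt{\gamma_h}\,\nabla_{e_h}\big(\PPhi^Ty^{\le i}\big).
\end{equation}

\emph{Time $t$} is the moment just before step $t$. For $t\ge1$, let $2^{i(t)}$ be the largest power of two dividing $t$. Let $A_t$ be the set of witnesses of scale at most $i(t)$ that are live during at least one of the steps $t-2^{i(t)},\dots,t-1$. Let $\PP_t$ be the orthogonal projection onto the subspace of states for which all witnesses in $A_t$ are tight. The windows are nested, so
\begin{equation}\label{eq:nested}
 \PP_t\PP_s=\PP_t\qquad\text{whenever }t-2^{i(t)}<s\le t,
\end{equation}
because $A_s\subseteq A_t$ for these $s$.

\paragraph{Projecting.}
Let $j=\min\{i(t),\log_2\ell-1\}$. The projection $\PP_t$ reads and changes only the coordinates in $\cT_j$ and $A_t$. Form an undirected graph on the nodes of $\cT_j$. Join each non-root node $C$ to its parent with weight $1/\rho_C$. For each $h\in A_t$, of scale $i$, join $\pi_i(e_h^-)$ to $\pi_i(e_h^+)$ with weight $\gamma_h$, omitting the edge if it is a loop.

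On the coordinates concerned, the range of $\PP_t$ consists of the vectors $\GG\psi$ given by
\[
 y(C)=\frac{\psi(C)-\psi(\text{parent of }C)}{\sqrt{\rho_C}},\qquad
 f(h)=\sqrt{\gamma_h}\,\big(\psi(\pi_i(e_h^-))-\psi(\pi_i(e_h^+))\big).
\]
The matrix $\GG^T\GG$ is the Laplacian of the graph just formed. To \emph{project} a state $F$, solve $\GG^T\GG\psi=\GG^TF$ to accuracy $\xi$ and overwrite these coordinates by $\GG\psi$. The result is within distance $\xi\norm{F}$ of $\PP_tF$, and all witnesses in $A_t$ are exactly tight for it.

\paragraph{The Iteration.}
Let $\Gamma=2(q+1)$. The step size $\eta>0$ is fixed in Section~\ref{sec:proofiter}. We maintain states $F^k_t=(y^k_t,f^k_t)$ for $k=0,\dots,q$, a vector $o_t$ indexed by the non-root nodes, and implicit vectors $x_t\in\R^V$ and $c_t\in\R^E$. All of them are zero for $t=0$. The \emph{tracked residual} of step $t$ is
\[
 r_t=b_t-\dv(c_t).
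\]
At each time $t=1,\dots,\tau$ we do the following, omitting items 4 and 5 when $t=\tau$.

\begin{enumerate}
\item \emph{Collect.} If $\theta_C$ divides $t$, put $\sigma_t(C)=\sqrt{\rho_C}\sum_{s=t-\theta_C}^{t-1}\one_C^Tr_s$. All other coordinates of the state $\sigma_t$ are zero.
\item \emph{Restart or project.} For each $k$, put $F^k_t=0$ if $2^k$ divides $t$. Otherwise obtain $F^k_t$ by projecting $F^k_{t-1}+\sigma_t$.
\item \emph{Predict.} Put $o_t(C)=\sigma_t(C)$ if $t$ is an odd multiple of $\theta_C$, and $o_t(C)=0$ if it is an even multiple. Otherwise put $o_t(C)=o_{t-1}(C)$.
\item \emph{Move.} Put $x_t=\eta\,\PPhi^T\big(\sum_ky^k_t+\Gamma o_t\big)$.
\item \emph{Round.} If $\ell$ divides $t$, put $c_t=x_t^-$. Otherwise let $i=i(t)$, and query the data structure of scale $i$ with $g_t=x_t-x_{t-2^i}$. With its answer $a_t$, put $c_t=c_{t-2^i}+a_t$.
\end{enumerate}

\begin{observation}\label{obs:period}
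The coordinates $y^k_t(C)$ and $o_t(C)$ change only at multiples of $\theta_C$. In particular, $g_t$ is constant on the cells of scale $i(t)$.
\end{observation}
\begin{proof}
The first claim is clear for collecting, projecting and predicting. Between two restarts of $F^k$, only coordinates with $\theta_C<2^k$ can become nonzero, and these periods divide the time of the next restart. For the second claim, only coordinates in $\cT_{i(t)}$ change at the times in $(t-2^{i(t)},t]$.
\end{proof}

\subsection{Energy Estimates}

For the analysis, we introduce states that use exact projections but the same vectors $\sigma_t$ and the same sets $A_t$ as the actual run. Let $\bar F^k_0=0$. Let $\bar F^k_t=0$ if $2^k$ divides $t$, and let $\bar F^k_t=\PP_t(\bar F^k_{t-1}+\sigma_t)$ otherwise. The energy discarded at time $t$ is
\[
 \delta^k_t=\norm{\bar F^k_{t-1}+\sigma_t-\bar F^k_t}^2=\norm{\bar F^k_{t-1}+\sigma_t}^2-\norm{\bar F^k_t}^2 .
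\]
Write $\err_t=c_t-x_t^-$, so that $r_t=b_t-\LL x_t-\dv(\err_t)$. We will compare the quantities
\[
 \cD=\sum_{k=0}^q\sum_{t=1}^\tau\delta^k_t,\qquad
 \Sigma=\sum_{t=1}^\tau\norm{\sigma_t}^2,\qquad
 \cX=\sum_{t<\tau}\norm{x_t}_{\UU}^2,\qquad
 \cE=\sum_{t<\tau}\norm{\err_t}_w^2,
\]
\[
 \cV=\sum_C\ \sum_{\substack{t<\tau\\ t\text{ an odd multiple of }\theta_C}}\big(\sigma_t(C)-\sigma_{t+\theta_C}(C)\big)^2 .
\]
Since $\delta^0_t=\norm{\sigma_t}^2$, we have $\Sigma\le\cD$.

The inexact projections have little effect. We have $\|\bar F^k_{t-1}+\sigma_t\|\le\sum_s\norm{\sigma_s}\le\sqrt{\tau\Sigma}$, and hence
\[
 \|F^k_t-\bar F^k_t\|\le(1+\xi)\|F^k_{t-1}-\bar F^k_{t-1}\|+\xi\sqrt{\tau\Sigma}.
\]
As $(1+\xi)^\tau-1\le2\xi\tau=\tau^{-2}$, it follows that for all $k$ and $t$,
\begin{equation}\label{eq:inexact}
 \norm{F^k_t-\bar F^k_t}\le\sqrt{\Sigma/\tau^3}.
\end{equation}

We prove four estimates. The first shows that the discarded energy is supplied by the residual.

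\begin{lemma}\label{lem:gain}
$\displaystyle\frac2\eta\sum_{t<\tau}\ip{x_t}{r_t}\ge\cD-\Gamma\cV$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:period}, we can group the steps by periods separately for each node. This gives
\[
 \frac1\eta\sum_{t<\tau}\ip{x_t}{r_t}=\sum_{k=0}^q\sum_{t=1}^\tau\ip{F^k_{t-1}}{\sigma_t}+\Gamma\sum_{t=1}^\tau\ip{o_{t-1}}{\sigma_t}.
\]
Since $\bar F^k_0=\bar F^k_\tau=0$, summing the definition of $\delta^k_t$ gives $2\sum_t\ip{\bar F^k_{t-1}}{\sigma_t}=\sum_t\delta^k_t-\Sigma$. By \eqref{eq:inexact}, replacing $\bar F^k$ by $F^k$ changes the left side by at most $2\Sigma/\tau\le\Sigma$.

The identity $2uv=u^2+v^2-(u-v)^2$, applied to pairs of consecutive periods, gives $2\sum_t\ip{o_{t-1}}{\sigma_t}=\Sigma-\cV$. The total is therefore at least $\cD-2(q+1)\Sigma+\Gamma(\Sigma-\cV)=\cD-\Gamma\cV$.
\end{proof}

The second estimate shows that the residual of a node changes little between consecutive periods. This is the only place where the hypothesis on $\LL$ and $\ell$ is used.

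\begin{lemma}\label{lem:variation}
If $\LL$ is symmetric or $\ell\ge M$, then $\cV\le\Ot(M)\,(\cX+\cE)$.
\end{lemma}
\begin{proof}
Fix $C$. Let $\theta=\theta_C$, and let $E_C$ be the set of arcs with an end in $C$. Fix an odd multiple $t$ of $\theta$ and a step $s\in[t-\theta,t)$. Put $u=x_s-x_{s+\theta}$ and $u'=\err_s-\err_{s+\theta}$. The steps $s$ and $s+\theta$ are in the same phase, so $r_s-r_{s+\theta}=-\LL u-\dv(u')$. By Cauchy--Schwarz,
\[
 (\one_C^T\dv(u'))^2\le w(\partial C)\sum_{e\in E_C}w_eu'(e)^2 .
\]
We claim that also
\begin{equation}\label{eq:few}
 (\one_C^T\LL u)^2\le(D+1)\,w(\partial C)\sum_{e\in E_C}w_e(\nabla_eu)^2 .
\end{equation}
If $\LL$ is symmetric, then $\one_C^T\LL u=\frac12\sum_{e\in\partial C}\pm w_e\nabla_eu$, and \eqref{eq:few} is again Cauchy--Schwarz.

Suppose instead that $\ell\ge M$. Every node has volume at least $2$, so the cap $\ell$ does not affect any period. No multiple of $2\theta$ lies in $(s,s+\theta]$, so only nodes of period at most $\theta$ contribute to $u$. Any such node inside $C$ has volume greater than $M/\theta\ge\vol(C)/2$. These nodes form a chain, and thus $u$ takes at most $D+1$ values on $C$.

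By \eqref{eq:euler}, $\one_C^T\LL u=-\sum_{e^+\in C}w_e\nabla_eu$. Decompose the graph into weighted cycles. A cycle contained in $C$ contributes zero. On any other cycle, the arcs with head in $C$ form paths, each of which starts with an arc entering $C$. These paths have total weight at most $w(\partial C)$.

Along one path, $u$ takes at most $D+2$ values. After we erase the stretches between repeated values, at most $D+1$ arcs remain, and the sum of $\nabla_eu$ is unchanged. The square of this sum is therefore at most $(D+1)\sum_e(\nabla_eu)^2$, with the sum taken over the path. Cauchy--Schwarz over the paths proves \eqref{eq:few}.

Finally,
\[
 \big(\sigma_t(C)-\sigma_{t+\theta}(C)\big)^2\le\theta\rho_C\sum_{s=t-\theta}^{t-1}\big(\one_C^T(r_s-r_{s+\theta})\big)^2,
\]
and Lemma~\ref{lem:tree}(a) gives $\theta\rho_Cw(\partial C)\le\theta\vol(C)\le2M$. For a fixed $C$, each step belongs to exactly one pair $(s,s+\theta)$. Each arc belongs to $E_C$ for at most $2D$ non-root nodes. Summing proves the lemma.
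\end{proof}

The third estimate charges the rounding errors of all scales to the discarded energy.

\begin{lemma}\label{lem:rounderr}
$\cE\le\Ot(M)\,\eta^2\cD$.
\end{lemma}
\begin{proof}
Fix a time $t$ at which a query is made. Put $i=i(t)$ and $t_0=t-2^i$. We first show that for every $k$,
\begin{equation}\label{eq:window}
 \norm{\bar F^k_t-\bar F^k_{t_0}}^2\le6\sum_{s=t_0+1}^t(\delta^k_s+\delta^i_s).
\end{equation}
If $k\le i$, both states are zero. Let $k>i$, so that $\bar F^k$ is not restarted in $(t_0,t]$. The state $\bar F^i$ is zero at time $t_0$ and is next restarted at time $t$.

Define $Y_s=\bar F^k_s-\bar F^i_s$ for $t_0\le s<t$, and $Y_t=\PP_tY_{t-1}$. Both states receive the same increments $\sigma_s$. Hence, for $t_0<s\le t$, we have $Y_s=\PP_sY_{s-1}$ and
\[
 Y_{s-1}-Y_s=(\II-\PP_s)(\bar F^k_{s-1}+\sigma_s)-(\II-\PP_s)(\bar F^i_{s-1}+\sigma_s).
\]
The squared norm of this vector is at most $2(\delta^k_s+\delta^i_s)$. By \eqref{eq:nested}, $Y_t=\PP_tY_{t_0}$. Applying Pythagoras' theorem once to this projection and once to each of the individual projections gives
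\[
 \norm{Y_{t_0}-Y_t}^2=\norm{Y_{t_0}}^2-\norm{Y_t}^2=\sum_{s=t_0+1}^t\norm{Y_{s-1}-Y_s}^2\le2\sum_{s=t_0+1}^t(\delta^k_s+\delta^i_s).
\]
Now $\bar F^k_t-\bar F^k_{t_0}=(Y_t-Y_{t_0})+\PP_t(\bar F^i_{t-1}+\sigma_t)$, and the last term has squared norm at most $\delta^i_t$. This proves \eqref{eq:window}.

Let $h$ be a witness of scale $i$ that is live just before the query at time $t$. If $t_0=0$, there is no such witness. Otherwise the previous query of scale $i$ took place at time $t_0-2^i$. So $h$ is live during steps $t_0-1$ and $t-1$, and it belongs to $A_{t_0}\cap A_t$. It is therefore tight for both $F^k_{t_0}$ and $F^k_t$, which also holds if one of them was just restarted. Since $y^k_t-y^k_{t_0}$ is supported on $\cT_i$, equation \eqref{eq:tight} gives
\[
 \sqrt{\gamma_h}\,\nabla_{e_h}\PPhi^T(y^k_t-y^k_{t_0})=f^k_t(h)-f^k_{t_0}(h).
\]
The vector $o_t-o_{t_0}$ is the restriction of $\sigma_t$ to the nodes of period exactly $2^i$, so Lemma~\ref{lem:load}(b) applies to it. Using Property 1 of Lemma~\ref{lem:lazy} and the definition of $\gamma_h$, we obtain
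\[
 2^i\norm{a_t-g_t^-}_w^2\le\Ot(M)\sum_h\gamma_h(\nabla_{e_h}g_t)^2
 \le\Ot(M)\,\eta^2\Big(\sum_k\norm{F^k_t-F^k_{t_0}}^2+\norm{\sigma_t}^2\Big).
\]

Unrolling the definition of $c_s$ shows that $\err_s$ is the sum of $a_t-g_t^-$ over the query times $t$ with $t\le s<t+2^{i(t)}$. There are at most $q$ of these. Hence $\cE\le q\sum_t2^{i(t)}\norm{a_t-g_t^-}_w^2$. Insert the last display, and then \eqref{eq:inexact} and \eqref{eq:window}. Every time $s$ lies in at most $q$ windows $(t-2^{i(t)},t]$, and $\Sigma\le\cD$. The lemma follows.
\end{proof}

The last estimate shows that small discarded energy certifies a small total residual.

\begin{lemma}\label{lem:cert}
$\big\|\sum_{t<\tau}r_t\big\|_*^2\le\Ot(1)\,\cD$.
\end{lemma}
\begin{proof}
Let $R=\sum_{t<\tau}r_t$, which is orthogonal to $\one$. Given $z$, take $\zeta$ from Lemma~\ref{lem:tree}(b). Extend it to the unique state $Z=(\zeta,f)$ for which every witness ever created is tight. Up to a constant, $\PPhi^T\zeta^{\le i}=z-\PPhi^T(\zeta-\zeta^{\le i})$. The two parts of Lemma~\ref{lem:load}, summed over the scales, give $\norm{Z}^2\le\Ot(1)\norm{z}_{\UU}^2$.

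We have $\sum_t\sigma_t=(\PPhi R,0)$ and $\PP_tZ=Z$ for all $t$. The state $\bar F^q$ is not restarted before time $\tau$. Therefore
\[
 \ip{R}{z}=\ip{\PPhi R}{\zeta}=\sum_{t=1}^\tau\ip{\sigma_t}{Z}=\ip{\bar F^q_{\tau-1}+\sigma_\tau}{Z}\le\sqrt{\delta^q_\tau}\,\norm{Z}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iter}}\label{sec:proofiter}

\begin{proof}
\emph{Accuracy.}
By Lemmas~\ref{lem:variation}, \ref{lem:rounderr} and \ref{lem:cert}, there is $P_0=\Lambda^{O(1)}$ with $P_0\ge1$, independent of $\eta$, such that
\[
 \Gamma\cV\le P_0M(\cX+\cE),\qquad \cE\le P_0M\eta^2\cD,\qquad \Big\|\sum_tr_t\Big\|_*^2\le P_0\cD .
\]
Set $\eta=1/(100P_0M)$, so that $\cE\le\eta\cD/100$. By \eqref{eq:euler} and Cauchy--Schwarz,
\[
 \sum_t\ip{x_t}{r_t}\le\sum_t\ip{b_t}{x_t}-\cX+\sqrt{2\cX\cE}\le\cS-\tfrac14\cX+2\cE .
\]
Together with Lemma~\ref{lem:gain}, this gives
\[
 \tfrac12\eta\cD\le\cS-\tfrac14\cX+2\cE+\tfrac1{200}(\cX+\cE)\le\cS+3\cE\le\cS+\tfrac3{100}\eta\cD .
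\]
So $\eta\cD\le3\cS$ and $\cE\le3\cS/100$. Since $b_t-\LL x_t=r_t+\dv(\err_t)$, we conclude that
\[
 \Big\|\sum_t(b_t-\LL x_t)\Big\|_*^2\le2P_0\cD+4\tau\cE\le\Big(600P_0^2M+\frac\tau4\Big)\cS .
\]
Take $P=600P_0^2$.

\emph{The undirected systems.}
The bound on the weight ratio follows from Lemma~\ref{lem:tree}(c) and the range of $\gamma_h$. At time $t$ we solve at most $q$ systems, each on a graph with $\Ot(2^{i(t)})+|A_t|$ edges. By Property 2 of Lemma~\ref{lem:lazy}, only $\Ot(2^{i(t)})$ members of $A_t$ are live during step $t-1$. The other members were deleted in the window $(t-2^{i(t)},t)$, and each witness is counted in this way at most $q+1$ times. Since $\sum_t2^{i(t)}\le(q+1)\tau$, the total number of edges is $\Ot(\tau+M/\beta)$.

\emph{Running time.}
At time $t$, the number of nodes whose period divides $t$ is $\Ot(2^{i(t)})$, or $O(n)$ if $\ell$ divides $t$. For each of them, we compute $\sigma_t(C)$ as a difference of two sums of the form $\sum_{s<t}\one_C^Tr_s$. We claim that such a sum can be read in time $\Ot(1)$.

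The vector $c_s$ equals $x^-_{\ell\lfloor s/\ell\rfloor}$ plus the answers $a_{t'}$ with $t'\le s<t'+2^{i(t')}$. The first term and $b_s$ change only at multiples of $\ell$. We handle them with explicit prefix sums over $V$, refreshed in time $O(M)$ at those times. At scale $i$, every answer except possibly the latest has been in force for exactly $2^i$ steps. The contribution of that scale is therefore a known combination of the two quantities in Property 4 of Lemma~\ref{lem:lazy}. This proves the claim.

We store each coordinate of $\sum_ky^k_t+\Gamma o_t$ with its history and its running sum over time. The cell values of $g_t$ are then obtained by one traversal of $\cT_{i(t)}$. The vector $x_t$ at multiples of $\ell$, and each phase average, are obtained by one traversal of $\cT$. A restart is charged to the earlier writes that it erases. Scale $i$ receives at most $\tau/2^i$ queries, which cost $\Ot(M+\beta\tau)$ in total. Adding these costs proves the stated bound.
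\end{proof}

\section{The Deterministic Solvers}

A \emph{halving step} takes a vector $b\perp\one$ and returns $x$ with $\norm{b-\LL x}_*\le\frac12\norm{b}_*$. Applying $k$ halving steps to successive residuals, and adding the results, reduces the residual by a factor $2^k$. We obtain halving steps from Lemma~\ref{lem:iter} with two different choices of parameters.

\subsection{Undirected Graphs}

\begin{lemma}\label{lem:undirected}
A system in a connected undirected graph with $m$ arcs and weight ratio $W$ can be solved to accuracy $\epsilon\in(0,1)$ in deterministic time $m\log^{O(1)}(mW)\log(2/\epsilon)$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:norms}, $\lceil\log_2(1/\epsilon)\rceil$ halving steps suffice. We implement a halving step recursively. Throughout the recursion we use the single value $\Lambda=\Lambda_0\log_2^2(4mW)$, where $m$ and $W$ refer to the original input. We verify its validity at the end. Let $\beta\ge\Lambda$ be an integer of size $\Lambda^{O(1)}$, chosen below.

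Consider a graph with $m'$ arcs that arises in the recursion. If $m'<64P\beta^2$, use Gaussian elimination, which takes time $m'\Lambda^{O(1)}$. Otherwise apply Lemma~\ref{lem:tree}, obtaining $M\ge m'$ arcs. Let $\tau$ be the largest power of two that is at most $M/\beta$. Let $\ell$ be the largest power of two that is at most $\tau^2/(8PM)$. Then
\[
 2\le\ell\le\tau/2\qquad\text{and}\qquad \tau/\ell\le32P\beta .
\]

Run the iteration with $N=\tau/(2\ell)$ phases. Start with $X_0=0$. In phase $j=0,\dots,N-1$, supply the right-hand side $b-\LL X_j$, receive the phase average $\bar x_j$, and put $X_{j+1}=X_j+\bar x_j$.

Let $J(X)=\ip{b}{X}-\frac12\norm{X}_{\LL}^2$, so that $J(0)=0$ and $J\le\frac12\norm{b}_*^2$. By convexity of the squared norm and symmetry of $\LL$, phase $j$ contributes at most
\[
 2\ell\Big(\ip{b-\LL X_j}{\bar x_j}-\tfrac12\norm{\bar x_j}_{\LL}^2\Big)=2\ell\big(J(X_{j+1})-J(X_j)\big)
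\]
to $\cS$. These terms telescope, and so $\cS\le\ell\norm{b}_*^2$. Return $x=\frac1N\sum_{j=1}^NX_j$. We have $\sum_t(b_t-\LL x_t)=\tau(b-\LL x)$, and Lemma~\ref{lem:iter} gives
\[
 \norm{b-\LL x}_*^2\le\frac{2PM\ell}{\tau^2}\norm{b}_*^2\le\frac14\norm{b}_*^2 .
\]

The work outside the recursive calls is $\Ot(\beta m')$. The called graphs have $\Ot(m'/\beta)$ arcs in total, and each call is served by $\log_2(1/\xi)=3q+1=\Ot(1)$ halving steps. Thus the recursive halving steps have total size at most $\Lambda^cm'/\beta$, for an absolute constant $c\ge1$ that does not depend on $\beta$. Choose $\beta=\lceil2\Lambda^c\rceil$. The total size then halves from each level of the recursion to the next. There are at most $\log_2m$ levels, and the total time is $m\Lambda^{O(1)}$.

It remains to check $\Lambda$. A graph that makes recursive calls has $m'\ge\Lambda^2$, so $M=O(m'^2)$. Each level therefore multiplies the weight ratio by $O(m^3)$. Every graph in the recursion has at most $m$ arcs and weight ratio at most $W\cdot2^{O(\log^2m)}$. So $\Lambda$ is valid for all of them when $\Lambda_0$ is large enough.
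\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $\Lambda=\Lambda_0+\log_2(4mW)$ and apply Lemma~\ref{lem:tree}. Let $\beta=1$. Let $\ell$ be the least power of two that is at least $M$, and let $\tau$ be the least power of two that is at least $4PM$. Then $\tau\ge2\ell$, and $\log_2\tau\le\Lambda^2$ when $\Lambda_0$ is large enough.

Run the iteration with $b_t=b$ in every phase. Each term of $\cS$ is at most $\frac12\norm{b}_*^2$. By Lemma~\ref{lem:iter}, the average $x=\frac1\tau\sum_tx_t$ satisfies
\[
 \norm{b-\LL x}_*^2\le\frac1{\tau^2}\Big(\frac\tau4+\frac\tau4\Big)\frac\tau2\norm{b}_*^2=\frac14\norm{b}_*^2 .
\]
This is a halving step. It takes time $\Ot(m)$ and solves undirected systems of total size $\Ot(m)$ and weight ratio at most $2nMW$ to accuracy $\xi$, where $\log(1/\xi)=\Ot(1)$. By Lemma~\ref{lem:undirected}, these solves also take time $\Ot(m)$.

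After $\lceil\log_2(2n/\epsilon)\rceil$ halving steps, we have $\norm{b-\LL x}_*\le\frac{\epsilon}{2n}\norm{b}_*$. This implies the second guarantee. For the first, let $x^*=\LL^+b$ and apply Fact~\ref{fact:norms} twice:
\[
 \norm{x-x^*}_{\UU}\le\norm{\LL x-b}_*\le\frac{\epsilon}{2n}\norm{\LL x^*}_*\le\epsilon\norm{x^*}_{\UU}.\qedhere
\]
\end{proof}

\appendix

\section{General Directed Laplacians}\label{app:directed}

The reduction below follows the shift-and-scale approach of \cite{CKP16,AJSS19}. We include it to make clear that it is deterministic and does not require the Eulerian solver to be linear. For a matrix, $\norm{\cdot}_1$ denotes the $\ell_1\to\ell_1$ operator norm.

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Merge parallel arcs, and rescale $\LL$ and $b$ so that the largest out-degree is $1$. Then $\norm{\LL}_1\le2$. Also $\norm{\LL}_2\ge1$, and so $\norm{\LL^+}_2\le\kappa$. Let $\alpha_*$ be the largest power of two that is at most $\epsilon/(49\kappa n^2)$. Raise every arc weight below $\alpha_*/(2n)$ to that value. The resulting Laplacian $\LL'$ satisfies $\norm{\LL'-\LL}_1\le\alpha_*$.

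For $\alpha_*\le\alpha\le8n$, let $\KK_\alpha=\LL'+\alpha\II$. Its off-diagonal entries are nonpositive and its columns sum to $\alpha$. Hence $\KK_\alpha^{-1}$ is entrywise nonnegative and $\norm{\KK_\alpha^{-1}}_1=1/\alpha$. Call $s$ a \emph{scaling for $\alpha$} if every entry of $\KK_\alpha s$ lies in $[1/2,3/2]$. A scaling is nonnegative, and it satisfies $s(v)\ge1/(4+2\alpha)$ and $\alpha\norm{s}_1\le3n/2$.

\emph{Solving with a scaling.}
Given a scaling $s$ for $\alpha$, the matrix
\[
 \begin{pmatrix}\KK_\alpha\diag(s)&-\KK_\alpha s\\-\alpha s^T&\alpha\one^Ts\end{pmatrix}
\]
is the Laplacian of a strongly connected Eulerian graph with at most $m+2n$ arcs. Its weights and their inverses are at most $(n/\alpha_*)^{O(1)}$. On vectors orthogonal to $\one$, its $*$-norm and the $\ell_1$ norm therefore agree up to such a factor.

To solve $\KK_\alpha x=g$, apply Theorem~\ref{thm:main} with right-hand side $(g,-\one^Tg)$. Shift the result so that its last coordinate is zero, and multiply the other coordinates by $\diag(s)$. For any $\delta\ge\alpha_*/2$, this gives $\norm{\KK_\alpha x-g}_1\le\delta\norm{g}_1$ in time $(m+n)\log^{O(1)}(n/\alpha_*)$.

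\emph{Finding a scaling.}
If $\alpha$ is the power of two in $[4n,8n)$, then $\one/\alpha$ is a scaling. Suppose that we have a scaling for some $\alpha\ge2\alpha_*$. Solving with $\delta=1/6$ gives $\norm{x}_1\le\frac7{6\alpha}\norm{g}_1$, and hence
\[
 \norm{\KK_{\alpha/2}x-g}_1\le\Big(\frac16+\frac7{12}\Big)\norm{g}_1=\frac34\norm{g}_1 .
\]
Starting from $g=\one$, we repeat this on the residual $O(\log n)$ times, until the residual has $\ell_1$ norm at most $1/2$. The sum of the outputs is a scaling for $\alpha/2$. After $O(\log(n/\alpha_*))$ such rounds we have a scaling $s$ for $\alpha_*$.

\emph{Solving in $\LL$.}
Write $\alpha=\alpha_*$, $\KK=\KK_\alpha$ and $x^*=\LL^+b$. Note that $\norm{\KK-\LL}_1\le2\alpha$. Compute $x$ with $\norm{\KK x-b}_1\le\frac\alpha2\norm{b}_1\le\alpha\norm{x^*}_1$. From
\[
 \KK(x-x^*)=(\KK x-b)-(\KK-\LL)x^*
\]
we get $\norm{x}_1\le4\norm{x^*}_1$, and then $\norm{\LL x-b}_1\le9\alpha\norm{x^*}_1$. Consequently,
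\[
 \norm{\LL^+\LL x-x^*}_2\le9\alpha\kappa\sqrt n\norm{x^*}_2 .
\]

It remains to approximate $\LL^+\LL$, the projection orthogonal to $\ker(\LL)$. This kernel is spanned by one stationary vector $\pi_Z$ for each strongly connected component $Z$ that no arc leaves, and $\pi_Z$ is supported on $Z$. Let $p=\alpha s$. Then
\[
 \norm{\LL p}_1\le\alpha\norm{\KK s}_1+2\alpha\norm{p}_1\le5\alpha n,
\]
so $p$ is within Euclidean distance $5\alpha\kappa n$ of the kernel. Its restriction $p_Z$ to $Z$ is within the same distance of a multiple of $\pi_Z$.

Since no arc leaves $Z$, we have $\one_Z^Tp\ge\one_Z^T\KK s\ge|Z|/2$, and thus $\norm{p_Z}_2\ge1/2$. The sine of the angle between $p_Z$ and $\pi_Z$ is therefore at most $10\alpha\kappa n$. The components are disjoint, so the projection orthogonal to all the vectors $p_Z$ is within $10\alpha\kappa n$ of $\LL^+\LL$ in spectral norm. It can be applied in linear time, and we return its value on $x$. The total error is at most
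\[
 9\alpha\kappa\sqrt n\norm{x^*}_2+10\alpha\kappa n\cdot4\sqrt n\norm{x^*}_2\le\epsilon\norm{x^*}_2 .\qedhere
\]
\end{proof}

\end{document}
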